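# A short proof of the uniform null distribution of the maximal partial correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal absolute partial correlation between a response and a set of inactive covariates can be used to decide when a variable selection procedure should stop. For independent Gaussian covariates, Gong, Zhang and Liu obtained its null distribution as the dimension tends to infinity, uniformly in the sample size. We give a short, self-contained proof of their theorem. After a power transformation, one application of Bernoulli's inequality bounds the relevant density in a way that does not involve the sample size. No estimate of a Beta tail or of the Beta function is needed. The proof also gives uniformity in the argument of the distribution function and in the size of the candidate model. As a by-product, we find the worst-case approximation error to leading order.

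**Keywords:** Bernoulli's inequality, Extreme values, Maximal partial correlation, Spurious correlation, Uniform convergence.

## 1. Introduction

When a regression has many more candidate predictors than observations, some of them will appear relevant purely by chance. A selection procedure therefore needs a benchmark for the largest correlation that irrelevant covariates can produce. Gong, Zhang and Liu [4] built a stopping rule on such a benchmark. Their main result, Theorem 1 of [4], gives the null distribution of the maximal absolute partial correlation as the number $p$ of covariates grows, uniformly in the sample size $n$.

The difficulty lies in the uniformity. For fixed $n$ the limit is of Weibull type, while for growing $n$ it is of Gumbel type, with a normalization that depends on the size of $(\ln p)/n$. In the related problem of extreme pairwise correlations and angles, Cai and Jiang [2] and Cai, Fan and Jiang [1] give separate limit theorems according as this ratio tends to zero, to a positive constant or to infinity. More recently, Hu [6] used two-sided bounds on spherical cap integrals to obtain dimension-uniform limits for random geometric graphs.

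The closest work is that of Zhang [10, Theorem II.4]. He found normalizing constants that cover all regimes at once and proved the uniform limit for marginal correlations. The theorem of [4] extends this to partial correlations, and its analytic content is Zhang's theorem with $(p,n)$ replaced by $(p-s,\,n-s-1)$, where $s$ is the number of active covariates. As we recall it, Zhang's proof bounds an incomplete Beta integral from both sides by integration by parts, and then estimates these bounds and the normalizing constants uniformly in $n$. We did not have the appendix of [10] or the online supplement of [4] at hand, so our comparison with the existing proofs rests on that recollection.

In this paper we prove the theorem of [4] without using any result from [4] or [10]. We work with the density instead of the tail probability, which simplifies the argument in three ways:

(i) Bernoulli's inequality replaces the incomplete Beta estimates. It removes $n$ from the problem in one step, so no regimes of $(\ln p)/n$ arise.

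(ii) The Beta function is never estimated. The correction factor in the theorem turns out to be, up to a power, the normalizing constant of the density, and it is bounded by integrating the same inequality.

(iii) The conclusion is uniform in the argument of the distribution function and in $s$, at no extra cost.

The remaining ingredients are not new. The constants and the reduction to independent Beta variables come from [4, 10], and the Beta law of a squared sample correlation is classical [8]. Our power transformation is the exponential of a multiple of $\ln(1-R^2)$, a scale used in [2]. The passage from one observation to the minimum of many is the standard step of extreme value theory [7, Theorem 1.5.1].

Section 2.1 introduces the model and the test statistic. Section 2.2 states the main theorem, and Section 2.3 gives the rate of convergence. Section 3 contains a brief discussion. All proofs are in the Appendix, where Sections A.1 and A.2 form the complete proof of the main theorem.

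## 2. Global test based on the maximal partial correlation

### 2.1. Null hypothesis and test statistic

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where

$$
Y=\beta_1X_1+\cdots+\beta_pX_p+\varepsilon . \tag{1}
$$

Here $X_1,\dots,X_p,\varepsilon$ are independent nondegenerate Gaussian variables, and $\varepsilon$ has mean zero. The covariates may have arbitrary means and variances. Write $\mathbf x_j,\mathbf y\in\mathbb R^n$ for the vectors of observations. For a fixed set $\mathcal M\subset\{1,\dots,p\}$ of cardinality $s<n-2$, the null hypothesis is

$$
\mathcal H_0^{\mathcal M}:\quad Y \text{ is conditionally independent of } X_j,\ j\notin\mathcal M,\ \text{given } (X_i)_{i\in\mathcal M}. \tag{2}
$$

Let $H\subset\mathbb R^n$ be the orthogonal complement of the span of $\mathbf 1_n$ and the $\mathbf x_i$, $i\in\mathcal M$. Let $\mathbf r_j$ and $\mathbf r$ be the orthogonal projections of $\mathbf x_j$ and $\mathbf y$ onto $H$. The sample partial correlations and the test statistic are

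$$
\hat\rho_j=\frac{\langle\mathbf r_j,\mathbf r\rangle}{\|\mathbf r_j\|\,\|\mathbf r\|},
\qquad
R_{\mathcal M}=\max_{j\notin\mathcal M}|\hat\rho_j| .
$$

Throughout, we write

$$
m=p-s,\qquad k=(n-s-2)/2,
$$

and we assume $m\ge3$. The following fact shows that the null distribution depends only on $m$ and $k$.

**Proposition 1.** *Under (1) and (2), the $m$ variables $1-\hat\rho_j^{\,2}$, $j\notin\mathcal M$, are independent, each with the $\mathrm{Beta}(k,1/2)$ distribution.*

### 2.2. Null distribution of the test statistic

With $B$ denoting the Beta function, the constants of [4] are

$$
c=\Bigl\{k\,B(1/2,k)\sqrt{1-m^{-1/k}}\Bigr\}^{1/k},\qquad
a=1-m^{-1/k}c,\qquad b=\frac{m^{-1/k}c}{k}.
$$

The approximating distribution function is

$$
F_{n,s}(x)=\exp\bigl\{-(1-x/k)_+^{\,k}\bigr\},\qquad t_+=\max(t,0),
$$

which equals $1$ for $x\ge k$. We measure the approximation error by

$$
\Delta(m,k)=\sup_{x\in\mathbb R}\left|\Pr\left(\frac{R_{\mathcal M}^2-a}{b}<x\right)-F_{n,s}(x)\right| .
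$$

**Theorem 1.** *Under (1) and (2),*

$$
\lim_{p-s\to\infty}\ \sup_{n\ge s+3}\ \Delta\Bigl(p-s,\frac{n-s-2}{2}\Bigr)=0 .
$$

**Remark 1.** Fixing $s$ and $x$ gives Theorem 1 of [4], with the same constants and the same range of $n$. Here $s$ may also vary with $p$, provided that $p-s\to\infty$.

The statement is simpler on another scale. Define

$$
C=c^k,\qquad Z=\frac{m}{C}\,(1-R_{\mathcal M}^2)^k .
$$

Since $1-a=kb=(C/m)^{1/k}$, we have

$$
\frac{R_{\mathcal M}^2-a}{b}=k\,(1-Z^{1/k}). \tag{3}
$$

Theorem 1 then says that $Z$ is asymptotically standard exponential, whatever the behavior of $n$. The associated $p$-value is

$$
\hat p=1-F_{n,s}\{(R_{\mathcal M}^2-a)/b\}=1-e^{-Z}.
$$

**Corollary 1.** *Under (1) and (2), $\sup_{0<\alpha<1}|\Pr(\hat p\le\alpha)-\alpha|=\Delta(m,k)$. In particular, $\hat p$ is asymptotically uniform on $(0,1)$ as $p-s\to\infty$, uniformly in $n\ge s+3$.*

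### 2.3. Accuracy of the approximation

The inequality behind Theorem 1 becomes an equality as $n\to\infty$ with $m$ fixed. It therefore also identifies the worst-case error. This refinement is not needed for Theorem 1.

**Theorem 2.** *Under (1) and (2), as $m\to\infty$,*

$$
\sup_{k\in\{1/2,\,1,\,3/2,\,\dots\}}\Delta(m,k)=\frac{\ln\ln m+O(1)}{4e\ln m}.
$$

**Remark 2.** Logarithmic rates are familiar for Gaussian extremes [5]. When more accuracy is needed, Proposition 1 gives the exact $p$-value $1-G(R_{\mathcal M}^2)^m$, where $G$ is the $\mathrm{Beta}(1/2,k)$ distribution function. Exact $p$-values of this kind are used for covariate selection by Davies and Dümbgen [3].

## 3. Discussion

The uniformity in $n$ comes from one elementary fact: for every $q\in(0,1)$ and $\theta>0$, the ratio $(1-q^\theta)/(1-q)$ lies between $1$ and $\theta$. The sample size enters this ratio only through $q=m^{-1/k}$. The regimes in which $(\ln m)/k$ tends to zero, to a positive constant or to infinity correspond to $q$ tending to $1$, to an interior point or to $0$. The bound is the same in all three.

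Like the original theorem, our results concern independent covariates and a candidate set fixed in advance. They do not cover correlated covariates, or a set $\mathcal M$ selected from the same data.

## Appendix. Proofs

### A.1. Proof of Proposition 1

For $j\notin\mathcal M$, the conditional covariance of $Y$ and $X_j$ given $(X_i)_{i\in\mathcal M}$ is $\beta_j\operatorname{var}(X_j)$, so (2) forces $\beta_j=0$. The inactive columns $\mathbf x_j$ are therefore independent of $\mathbf y$ and the active columns. We condition on $\mathbf y$ and the active columns.

Almost surely $\dim H=n-s-1=2k+1$ and $\mathbf r\neq\mathbf 0$. Choose an orthonormal basis $\mathbf e_0,\dots,\mathbf e_{2k}$ of $H$ with $\mathbf e_0=\mathbf r/\|\mathbf r\|$. Because $H\perp\mathbf 1_n$, the variables

$$
\xi_{ji}=\langle\mathbf x_j,\mathbf e_i\rangle/\sqrt{\operatorname{var}(X_j)},\qquad j\notin\mathcal M,\quad 0\le i\le 2k,
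$$

are independent standard normal. Hence the ratios

$$
1-\hat\rho_j^{\,2}=\frac{\xi_{j1}^2+\cdots+\xi_{j,2k}^2}{\xi_{j0}^2+\xi_{j1}^2+\cdots+\xi_{j,2k}^2}
$$

are independent $\mathrm{Beta}(k,1/2)$ variables. This joint law does not depend on the conditioning variables, so it also holds unconditionally. ∎

### A.2. Proof of Theorem 1 and Corollary 1

Put $z=(1-x/k)_+^k$, so that $F_{n,s}(x)=e^{-z}$. Since $Z>0$ almost surely, (3) gives

$$
\Delta(m,k)=\sup_{z\ge0}\,\bigl|\Pr(Z>z)-e^{-z}\bigr|. \tag{4}
$$

Let $m\to\infty$, with $k=k_m$ an arbitrary sequence. It suffices to show that $\Pr(Z>z)\to e^{-z}$ for each $z>0$. Indeed, pointwise convergence of distribution functions to a continuous distribution function is uniform (Pólya's theorem [9, Lemma 2.11]). Thus $\Delta(m,k_m)\to0$ along every sequence $k_m$, which is the assertion.

By Proposition 1, the variables $U_j=(1-\hat\rho_j^{\,2})^k$ are independent, with density

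$$
\frac{(1-u^{1/k})^{-1/2}}{k\,B(1/2,k)}=\frac{\psi(u)}{C}\quad(0<u<1),
\qquad\text{where}\quad
\psi(u)=\left(\frac{1-m^{-1/k}}{1-u^{1/k}}\right)^{1/2}.
$$

Since $Z=(m/C)\min_jU_j$, the substitution $u=Cv/m$ gives, whenever $Cz<m$,

$$
\Pr(Z>z)=\left\{1-\frac{Q(z)}{m}\right\}^m,\qquad Q(z)=\int_0^z\psi(Cv/m)\,dv. \tag{5}
$$

By Bernoulli's inequality, $(1-q^\theta)/(1-q)$ lies between $1$ and $\theta$ for all $q\in(0,1)$ and $\theta>0$. Taking $q=m^{-1/k}$ and $\theta=\ln(1/u)/\ln m$, we find that

$$
\psi(u)\ \text{ lies between }\ 1\ \text{ and }\ \left\{\frac{\ln m}{\ln(1/u)}\right\}^{1/2}. \tag{6}
$$

In particular, $\psi(u)\ge1$ for $u\ge1/m$. Also $\psi(u)\le\{(\ln m)/(1-u)\}^{1/2}$ for all $u$, because $\ln m\ge1$ and $\ln(1/u)\ge1-u$. As $\psi/C$ is a density, $C=\int_0^1\psi(u)\,du$, and so

$$
1/2\le C\le2\sqrt{\ln m}. \tag{7}
$$

Now fix $z>0$. By (7), $Cz<m$ for large $m$, and $\ln\{m/(Cv)\}/\ln m\to1$ for each $v\in(0,z]$. Hence $\psi(Cv/m)\to1$ by (6). Since $\psi$ is increasing, the integrand in (5) is at most $\psi(Cz/m)$, which stays bounded. Bounded convergence gives $Q(z)\to z$, and (5) gives $\Pr(Z>z)\to e^{-z}$. This proves Theorem 1.

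Corollary 1 follows from (4) on putting $\alpha=1-e^{-z}$. ∎

### A.3. Proof of Theorem 2

Write $L=\ln m$ and let $m$ be large. All implied constants are absolute. For $0<v\le z\le\ln L$, put

$$
h(v)=\{1-\ln(Cv)/L\}^{-1/2}.
$$

By (7), $\ln(Cv)/L\le1/2$ and $(\ln C)^2=O(L)$. We have $(1-t)^{-1/2}=1+t/2+O(t^2)$ for all $t\le1/2$, and the integrals of $|\ln v|$ and $(\ln v)^2$ over $(0,z)$ are $O(1+z^2)$. Therefore

$$
\int_0^z\left|h(v)-1-\frac{\ln C}{2L}\right|dv=O\left(\frac{1+z^2}{L}\right). \tag{8}
$$

By (6), $|\psi(Cv/m)-1|\le|h(v)-1|$, so

$$
|Q(z)-z|\le\frac{z\,|\ln C|}{2L}+O\left(\frac{1+z^2}{L}\right). \tag{9}
$$

The right-hand side is $O\{(\ln L)^2/L\}$, so its square is $O(1/L)$. Also $Q(z)^2/m=O(1/L)$. Expanding (5), we obtain

$$
\Pr(Z>z)=e^{-z}\{1+z-Q(z)+O(1/L)\},\qquad 0<z\le\ln L. \tag{10}
$$

*Upper bound.* We have $ze^{-z}\le1/e$, and $|\ln C|\le\frac12\ln L+\ln2$ by (7). Thus (9) and (10) give

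$$
|\Pr(Z>z)-e^{-z}|\le\frac{\ln L}{4eL}+O(1/L),\qquad 0<z\le\ln L .
$$

For $z>\ln L$, both $\Pr(Z>z)$ and $e^{-z}$ are at most their values at $\ln L$. These values are $O(1/L)$ by (9) and (10). The upper bound now follows from (4).

*Lower bound.* Fix $m$ and let $k\to\infty$. Then $\psi(u)\to\{L/\ln(1/u)\}^{1/2}$, with dominating function $\{L/(1-u)\}^{1/2}$. Hence

$$
C\longrightarrow C_\infty=\sqrt L\int_0^1\{\ln(1/u)\}^{-1/2}\,du=\sqrt{\pi L}.
$$

For the same reason, $Q(1)=(m/C)\int_0^{C/m}\psi(u)\,du$ converges to $\int_0^1h(v)\,dv$, with $C_\infty$ in place of $C$ in the definition of $h$. The value $C_\infty$ satisfies (7), so (8) applies to it and gives

$$
\lim_{k\to\infty}Q(1)=1+\frac{\ln L}{4L}+O(1/L).
$$

Taking $z=1$ in (10) and using (4), we conclude that

$$
\sup_k\Delta(m,k)\ge\frac{\ln L}{4eL}-O(1/L).
$$

This matches the upper bound. ∎

## References

[1] T.T. Cai, J. Fan, T. Jiang, Distributions of angles in random packing on spheres, *J. Mach. Learn. Res.* 14 (2013) 1837–1864.

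[2] T.T. Cai, T. Jiang, Phase transition in limiting distributions of coherence of high-dimensional random matrices, *J. Multivariate Anal.* 107 (2012) 24–39.

[3] L. Davies, L. Dümbgen, Covariate selection based on a model-free approach to linear regression with exact probabilities, arXiv:2202.01553 (2022).

[4] S. Gong, K. Zhang, Y. Liu, Efficient test-based variable selection for high-dimensional linear models, *J. Multivariate Anal.* 166 (2018) 17–31; arXiv:1706.03462.

[5] P. Hall, On the rate of convergence of normal extremes, *J. Appl. Probab.* 16 (1979) 433–439.

[6] W. Hu, Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs, arXiv:2611.30377 (2026).

[7] M.R. Leadbetter, G. Lindgren, H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, New York, 1983.

[8] R.J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

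[9] A.W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, Cambridge, 1998.

[10] K. Zhang, Spherical cap packing asymptotics and rank-extreme detection, *IEEE Trans. Inform. Theory* 63 (2017) 4572–4584; arXiv:1511.06198.
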